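# Pricing Without Resets: Minimax Regret for Contextual Dynamic Pricing in Purchase-Driven Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sale often changes the conditions under which later customers buy. Zou, Li and Zheng (2026) bound the regret of contextual pricing in such systems, assuming that every state can follow every other state in one step. This excludes ordinary queues. We remove that assumption and keep only a bound $H$ on the span of the optimal relative value. We also let each of the $K$ states have its own unknown noise distribution. Our policy, SCOUT, selects the future value of a purchase optimistically and certifies its choices from realized sales. For affine valuations of fixed dimension, its regret over $T$ periods is

$$O(K^{1-\alpha}T^\alpha)+\widetilde O(\sqrt{HKT}+HK^2),\qquad \alpha=\frac{2\beta-1}{4\beta-3},$$

where $\beta\ge2$ is the smoothness order. We show that both $K^{1-\alpha}T^\alpha$ and $\sqrt{HKT}$ are necessary. For fixed $K$ and $H$, the minimax regret is therefore $\Theta(T^\alpha)$, with no logarithmic factor. For $\gamma$-Hölder valuations in $d$ dimensions it is $\Theta(T^\alpha+T^{d/(2\gamma+d)})$. Neither result requires a condition on the covariate distribution.

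## 1 Introduction

A service provider that accepts an order lengthens its backlog, and a longer backlog makes its next offer less attractive. A good price must weigh the current sale against its effect on later sales. When valuations and system dynamics are unknown, the seller has to learn both from purchase decisions and observed states.

Zou, Li and Zheng (2026), henceforth ZLZ, formalized this problem. Their policy, SHAPE, adjusts prices by the *purchase shadow*, the change in continuation value caused by a sale. Its guarantee rests on a coverage condition: in each period, the system moves to every state with probability bounded away from zero. The seller then receives data from all states without seeking them out, and the Bellman operator is a contraction.

Many systems lack such resets. A backlog changes by one order at a time, and some valuable states are rarely reached unless prices steer toward them. The seller must then decide which states are worth learning about. We ask whether the rate of ZLZ survives in these systems, and how regret depends on their size and persistence.

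The rate does survive. We prove this with a policy called SCOUT (Shadow Certificates with Optimistic Updates and Tracking), and we give lower bounds that match its dependence on the horizon, the number of states and the span.

### 1.1 Main contributions

We make three contributions. First, Theorem 1 bounds regret without any coverage, mixing or communication condition. Its model assumptions are implied by those of the main theorem of ZLZ. It also dispenses with their common noise distribution and their feasibility assumption for estimated inputs. The dependence on $K$ and $H$ is explicit, and the factor $\log^{17}T$ on their term $T^\alpha$ is gone.

Second, Theorem 2 gives a lower bound of order $K^{1-\alpha}T^\alpha+\sqrt{HKT}$. For affine valuations, $K\ge4$ and $T\gtrsim HK^3$, this determines the minimax regret jointly in $T$, $K$ and $H$, up to logarithms.

Third, SCOUT needs initial mean estimates only to constant precision. This lowers the cost of rich valuation classes, even when coverage holds. For fixed $K$ and $H$, the comparison is as follows.

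| Mean valuations | ZLZ, with coverage | This paper, without coverage |
|---|---|---|
| Affine | $O(T^\alpha\log^{17}T)$, Gram condition | $\Theta(T^\alpha)$ |
| $\gamma$-Hölder | $\widetilde O(T^\alpha+T^{\frac{2\gamma+d}{4\gamma+d}})$, density condition | $\Theta(T^\alpha+T^{\frac d{2\gamma+d}})$ |
| $s_0$-sparse, under compatibility | $\widetilde O(T^\alpha+s_0\sqrt T+s_0^2)$ | $O(T^\alpha)+\widetilde O(s_0^2)$ |

### 1.2 Related literature

**Pricing with evolving states.** ZLZ is the closest work. We take from it the model, the purchase shadow, the scalar pricing objective, the moment identity for noise scales and the reduction of regret to Bellman gaps. Chen, Hong and Liu (2026) learn congestion-dependent prices from a fixed menu in birth–death queues. Our model has continuous prices, customer covariates and general transitions.

**Contextual pricing with unknown noise.** Fan et al. (2026) identified the exponent $\alpha$ in the static model. We use their lower bound and their idea of a preliminary grid search. Their bound for Hölder means, like that of Chen et al. (2024), contains the term $T^{(2\gamma+d)/(4\gamma+d)}$. Chai et al. (2026) obtain faster static rates under an additional feature-diversity condition, and Gong et al. (2026) treat multimodal revenue.

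Our pricing module combines several classical tools:

- marginal revenue in quantile coordinates (Bulow and Roberts, 1989);
- quantile tracking from binary responses (Robbins and Monro, 1951);
- one-point gradient estimates (Flaxman et al., 2005);
- the Prod update (Cesa-Bianchi et al., 2007), whose second-order bound is converted into a fast rate as in Gaillard et al. (2014).

**Average-reward reinforcement learning.** With finitely many actions, square-root dependence on the span and the number of states is optimal (Jaksch et al., 2010; Zhang and Ji, 2019; Zamir et al., 2026). Our value update uses span clipping (Fruit et al., 2018) together with discounting (Hong et al., 2024). Its monotone variance bonus and variance analysis follow Zhang et al. (2021) and Zamir et al. (2026). We refine the range of shadows by zooming (Kleinberg et al., 2008).

These results do not apply directly, because an action here is a whole contextual pricing rule. The new step is a monotone Bellman operator that reduces this action to a scalar shadow. It needs an optimistic payoff estimate at the true shadow only.

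### 1.3 Organization and notation

Section 2 states the model and Section 3 describes the policy. Section 4 gives the main guarantee and the lower bound, and Section 5 treats nonlinear and sparse means. Section 6 concludes. Proofs are in the appendices.

We write $\operatorname{span}(h)=\max h-\min h$ and $u^+=\max\{u,0\}$, and $\Pi_I$ clips to an interval $I$. The $\varsigma$-Hölder ball of radius $L$ consists of the functions whose derivatives through order $k=\lceil\varsigma\rceil-1$ are bounded by $L$, and whose $k$th derivatives are $(\varsigma-k)$-Hölder with constant $L$. Up to the radius, this is the convention of ZLZ. On a subcube of $[0,1]^d$, such a ball has a sup-norm $\epsilon$-cover of log-cardinality $O(\epsilon^{-d/\varsigma})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Throughout, $\ell=3\log(2KT)$.

## 2 Model, information, and benchmark

### 2.1 Customers and state transitions

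In period $t$, the seller sees a state $S_t=s\in\{1,\dots,K\}$ and a covariate $X_t\in\mathcal X$, drawn from an unknown law $\nu_s$. The customer's valuation is

$$V_t=m_*(X_t,s)+\sigma_s\xi_t .$$

Each $m_*(\cdot,s)$ belongs to a known class $\mathcal M$, and $\sigma_s\in[\underline\sigma,\overline\sigma]\subset(0,\infty)$. The noise has mean zero, variance one and unknown tail $g_s(w)=\mathbb P(\xi_t\ge w\mid S_t=s)$. Given the state, $X_t$ and $\xi_t$ are independent of each other and of the past. Valuations lie in $\mathcal P=[p_L,p_U]\subset[0,\infty)$ almost surely. Statements about a covariate in state $s$ are meant $\nu_s$-almost everywhere.

The seller posts $p_t\in\mathcal P$ and observes $Y_t=\mathbf 1\{V_t\ge p_t\}$. The purchase probability at price $p$ is

$$D_s(p\mid x)=g_s\big((p-m_*(x,s))/\sigma_s\big).$$

The next state is drawn from an unknown distribution $P_{Y_t}(\cdot\mid S_t)$, independently of everything else. ZLZ study the case in which $\nu_s$ and $g_s$ do not depend on $s$.

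### 2.2 Pricing regularity

Let $\mathcal Z\subset\operatorname{int}\mathcal Z^+$ and $\mathcal Q\subset\operatorname{int}\mathcal Q^+$ be known compact intervals. Put $f_{s,z}(q)=qg_s(q-z)$.

**Assumption 1 (Revenue geometry).** For each state there is a map $\psi_s:\mathcal Z^+\to\mathcal Q$ in the $(\beta-1)$-Hölder ball of radius $L_\psi$, where $\beta\ge2$. For constants $0<\mu_r\le L_r$ and all $(z,q)\in\mathcal Z^+\times\mathcal Q^+$,

$$\frac{\mu_r}2|q-\psi_s(z)|^2\le f_{s,z}(\psi_s(z))-f_{s,z}(q)\le\frac{L_r}2|q-\psi_s(z)|^2. \tag{2.1}$$

This is Assumption 2 of ZLZ without its local-concavity clause. A constant is *structural* if it depends only on $\beta,\mu_r,L_r,L_\psi,\underline\sigma,\overline\sigma$ and the five intervals above. These quantities are known to the seller. Unless stated otherwise, $c$ and $C$ denote positive structural constants, which do not depend on $T$, $K$ or $H$.

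### 2.3 The stationary oracle and regret

**Assumption 2 (Stationary oracle).** For a known $H\ge1$, there are $\rho^*\in\mathbb R$ and $h^*\in\mathbb R^K$ with $\operatorname{span}(h^*)\le H$ such that

$$\rho^*+h^*(s)=(P_0h^*)(s)+\mathbb E_{\nu_s}\max_{p\in\mathcal P}(p+b_s^*)D_s(p\mid X),\qquad b^*=(P_1-P_0)h^*. \tag{2.2}$$

The index $z_s^*(x)=(m_*(x,s)+b_s^*)/\sigma_s$ lies in $\mathcal Z$, and the maximum is attained at $p_s^*(x)=\sigma_s\psi_s(z_s^*(x))-b_s^*$.

Assumptions 3 and 4 of ZLZ imply this with $H=\max\{1,p_U/a_0\}$, where $a_0$ is their coverage constant. The index condition places every shadow $b_s^*$ in $\mathcal B=[-\bar b,\bar b]$, where $\bar b=p_U+\overline\sigma\max_{\mathcal Z}|z|$. Evaluating (2.2) at a minimizer and a maximizer of $h^*$ gives $0\le\rho^*\le p_U$.

*Remark 1 (A workload without resets).* Suppose a backlog falls by one level with probability $p_\downarrow<1$. With probability $p_\uparrow>0$, a purchase replaces this step by a rise of one level. Moves are truncated at both ends. This is the numerical example of ZLZ without its refresh component, and it violates coverage for $K\ge3$.

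With $k_s=h^*(s+1)-h^*(s)$ and $k_0=0$, we have $b_s^*=p_\uparrow(k_s+p_\downarrow k_{s-1})$ for $s<K$. The index condition therefore gives $\operatorname{span}(h^*)\le K\bar b/\{p_\uparrow(1-p_\downarrow)\}$.

The regret $\operatorname{Reg}_T$ is the largest expected $T$-period revenue of a policy that knows the model, minus the seller's expected revenue from the same initial state. Define the Bellman gap

$$\Delta(x,s,p)=\max_{p'\in\mathcal P}(p'+b_s^*)D_s(p'\mid x)-(p+b_s^*)D_s(p\mid x)\in[0,C].$$

Let $\mathscr G_t$ contain the past and $S_t$, but not $X_t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathscr G_t]$ and $\Delta_t=\mathbb E_t\Delta(X_t,S_t,p_t)$. Equation (2.2) gives

$$\mathbb E_t[p_tY_t+h^*(S_{t+1})]=\rho^*+h^*(S_t)-\Delta_t. \tag{2.3}$$

Sum this identity over $t$. Gaps are nonnegative and vanish under $p^*$, so, as in Proposition 1 of ZLZ,

$$\Big|\operatorname{Reg}_T-\mathbb E\sum_{t\le T}\Delta_t\Big|\le\operatorname{span}(h^*). \tag{2.4}$$

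## 3 The SCOUT pricing policy

SCOUT initializes each state during its first visits, whenever they occur. On later visits it selects a shadow optimistically and passes it to a pricing module. Appendix C explains how the structural tuning constants $\eta_0,\delta_0,\theta$ and $C_1$ are fixed.

### 3.1 Pricing by purchase probability

Fix a state and suppress its index. Put $w(z)=\psi(z)-z$ and $a(z)=g(w(z))$. These are the optimal residual and its purchase probability.

**Lemma 1 (Probability coordinates).** Under Assumption 1, the following hold.

1. On $\mathcal Z^+$, both $\psi$ and $a$ are at least $c$. For $z>z'$, both $a(z)-a(z')$ and $w(z')-w(z)$ lie between $c(z-z')$ and $C(z-z')$.
2. The functions $G=\sigma\, w\circ a^{-1}$ and $\phi=\sigma\,\psi\circ a^{-1}$ lie in a $(\beta-1)$-Hölder ball of structural radius $L_*$ on $a(\mathcal Z^+)$.
3. The interval $\mathcal P^+(x)=m_*(x)+\sigma w(\mathcal Z^+)$ lies in $\mathcal P$. On it, $D'=-D/\phi(D)$. In particular, $D'$ is $C$-Lipschitz and takes values in $[-C,-c]$.

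The price $m_*(x)+G(\lambda)$ is accepted with probability $\lambda$. By part 3, $G'(\lambda)=-\phi(\lambda)/\lambda$. Marginal revenue at shadow $b$ is therefore

$$\frac{d}{d\lambda}\big[\lambda\{m_*(x)+G(\lambda)+b\}\big]=m_*(x)+G(\lambda)+b-\phi(\lambda)=m_*(x)+b-\sigma a^{-1}(\lambda). \tag{3.1}$$

The seller needs two things: the price that yields a given purchase probability, and the markup $\phi$.

### 3.2 Initializing a state

**Definition 1 (Coarse pilot).** A pilot of size $n_{\rm p}$ uses $n_{\rm p}$ visits to a state, with prices uniform on $\mathcal P$. With probability at least $1-1/(KT)$, it returns $\tilde m:\mathcal X\to\mathcal P$ with $|\tilde m-m_*(\cdot,s)|\le\eta_0$.

This is the regression interface of ZLZ at one fixed precision. Write $\mathcal Z=[z_L,z_U]$ and $\mathcal Z_u=[z_L-ur_Z,z_U+ur_Z]$, where $r_Z>0$ is structural and $\mathcal Z_4\subset\mathcal Z^+$. Let $n_*=\lceil\ell/\eta_0^2\rceil$. Initialization has three steps.

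1. Run the pilot.
2. Post uniform prices on $n_*$ further visits. Let $\tilde\sigma^2$ be the average of $2(p_U-p_L)(p_t-p_L)Y_t-(\tilde m(X_t)-p_L)^2$, clipped to $[\underline\sigma^2,\overline\sigma^2]$.
3. For each endpoint $z$ of $\mathcal Z_2$ and $\mathcal Z_3$, and each $q$ in an $\eta_0$-grid of $\mathcal Q$, quote $\tilde m(X_t)+\tilde\sigma(q-z)$ on $n_*$ visits. Let $\tilde\psi(z)$ maximize $q$ times the purchase frequency. Let $\tilde a(z)$ be the frequency at that maximizer.

In step 3, quotes are clipped to $\mathcal P$, and a quote above $p_U$ counts as a nonpurchase in the frequency.

Let $\Lambda$ be the interval between the values of $\tilde a$ at the endpoints of $\mathcal Z_2$. Let $\mathcal W(x)$ be the interval between the values of $\tilde m(x)+\tilde\sigma(\tilde\psi(z)-z)$ at the endpoints of $\mathcal Z_3$. Initialization *succeeds* if

$$a(\mathcal Z_1)\subset\Lambda\subset a(\mathcal Z_{5/2}),\qquad m_*(x)+\sigma w(\mathcal Z_{5/2})\subset\mathcal W(x)\subset m_*(x)+\sigma w(\mathcal Z_{7/2}). \tag{3.2}$$

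**Proposition 1 (Initialization).** For a sufficiently small structural $\eta_0$, a state uses at most $n_{\rm p}+C\ell$ visits for initialization. The probability that it completes initialization without success is at most $C/(KT)$.

After success, $\mathcal W(x)$ contains $m_*(x)+G(\Lambda)$. By Lemma 1, the $\delta_0$-neighborhood of $\mathcal W(x)$ lies in $\mathcal P^+(x)$ for a structural $\delta_0>0$.

### 3.3 The pricing module

A module of accuracy $\epsilon\in(0,1]$ uses two finite sup-norm $\epsilon$-covers. The first, $\mathcal M_\epsilon$, covers $\mathcal M$, and we put $\mathcal E(\epsilon)=\log|\mathcal M_\epsilon|$. The second, $\mathcal F_\epsilon$, covers the $(\beta-1)$-Hölder ball of radius $L_*$ on $\Lambda$ by its own elements, with $\log|\mathcal F_\epsilon|\le C\epsilon^{-1/(\beta-1)}$.

Each pair $(m,F)\in\mathcal M_\epsilon\times\mathcal F_\epsilon$ is a *price expert*. It proposes the curve $\lambda\mapsto\Pi_{\mathcal W(X_t)}\{m(X_t)+F(\lambda)\}$. Each member of $\mathcal F_\epsilon$ is also a *markup expert*. Both families start with uniform weights.

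**Algorithm 1: One call with shadow $b_t$ and covariate $X_t$**

1. Form the weighted average price curve $\bar p_t(\cdot)$ and markup curve $\bar\phi_t(\cdot)$.
2. Let $\lambda_t$ be the smallest $\lambda\in\Lambda$ with $\bar p_t(\lambda)+b_t-\bar\phi_t(\lambda)\le0$. If there is none, let $\lambda_t=\max\Lambda$.
3. Draw a uniform sign $\zeta_t$, post $p_t=\Pi_{\mathcal P}\{\bar p_t(\lambda_t)+\delta_0\epsilon\zeta_t\}$ and observe $Y_t$.
4. Multiply the weight of each price expert $f$ by
$$1+\theta(Y_t-\lambda_t)\{f(\lambda_t)-\bar p_t(\lambda_t)\}.$$
5. Multiply the weight of each markup expert $f$ by
$$1+\theta\epsilon^2\Big(\lambda_t+\frac{\bar\phi_t(\lambda_t)\zeta_tY_t}{\delta_0\epsilon}\Big)\{f(\lambda_t)-\bar\phi_t(\lambda_t)\}.$$

Both updates preserve total weight. For small $\theta$, every multiplier lies in $[1/2,3/2]$.

### 3.4 Selecting shadows and updating values

The policy takes a resolution $\eta\in(0,1]$. If $T<HK$, it posts $p_L$ throughout. Otherwise, put $\epsilon_j=2^{-j}$, and let $J$ be the largest integer with $\epsilon_J\ge\max\{\eta,(K/T)^{(1-\alpha)/2}\}$. For $0\le j\le J$, define

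$$M_j=\sum_{i=j}^J2^{j-i}\mathcal E(\epsilon_i),\qquad n_j=\big\lceil\epsilon_j^{-4}(\epsilon_j^{-1/(\beta-1)}+\ell)+\epsilon_j^{-2}M_j\big\rceil. \tag{3.3}$$

Since $M_{j+1}\le2M_j$ and $\beta\ge2$, we have $n_{j+1}\le32n_j$.

**Shadow certificates.** Each state keeps a binary tree of closed intervals with root $\mathcal B$. A node $I$ at depth $j$ has its own module of accuracy $\epsilon_j$ and an affine *certificate* $\overline\Phi_I$. The certificate of the root is the constant $p_U+\bar b$.

If $j<J$, the node is bisected after its $n_j$th call. Both children receive the certificate $\widehat\Phi_I+C_1\epsilon_j^2$, where

$$\widehat\Phi_I(b)=\frac1{n_j}\sum_{\text{calls }t\text{ to }I}(p_t+b)Y_t .$$

**Optimistic continuation values.** Set $\tau=\sqrt{HT/K}$ and $\kappa=\min\{1/(256H),\ell/\tau\}$. Let $\widehat P_{t,y}$ be the empirical next-state distribution over earlier occurrences of $(S_t,y)$, and let $N_{t,y}$ be their number. If there are none, use any distribution and set $N_{t,y}=1$. For $v\in\mathbb R^K$, define

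$$U_{t,y}(v)=\widehat P_{t,y}v+\kappa\operatorname{Var}_{\widehat P_{t,y}}(v)+\frac{2\ell}{\kappa N_{t,y}}.$$

### 3.5 The complete policy

**Algorithm 2: SCOUT**

Start from $v_1\equiv\tau p_U$. In period $t$, if $S_t$ is not yet initialized, continue its initialization and keep $v_{t+1}=v_t$. Otherwise the period is *active* and proceeds as follows.

1. Among the leaves $I$ of the tree of $S_t$ and the shadows $b\in I$, choose $(I_t,b_t)$ attaining
$$Q_t=\max_{I,\ b\in I}\Big[\overline\Phi_I(b)+\min\{U_{t,0}(v_t),\,U_{t,1}(v_t)-b\}\Big]. \tag{3.4}$$
2. Price with the module of $I_t$ at shadow $b_t$. Bisect $I_t$ if it is due.
3. Obtain $v'$ from $v_t$ by replacing coordinate $S_t$ with $\min\{v_t(S_t),\frac{\tau}{1+\tau}Q_t\}$. Set $v_{t+1}(s)=\min\{v'(s),\min v'+H\}$ for every $s$.

The minimum in (3.4) is the largest number $u$ with $u\le U_{t,0}(v_t)$ and $u+b\le U_{t,1}(v_t)$. The seller may thus adopt any shadow, provided it lowers one continuation value to be consistent with it. The resulting operator is monotone whatever the certificates are.

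## 4 Regret guarantees and an affine benchmark

### 4.1 Overall regret guarantee

**Theorem 1 (Regret of SCOUT).** Suppose Assumptions 1 and 2 hold and a pilot of size $n_{\rm p}$ is available. For every $\eta\in(0,1]$, every horizon and every initial state, both $\operatorname{Reg}_T$ and $\mathbb E\sum_t\Delta_t$ are at most

$$C\Big\{K^{1-\alpha}T^\alpha+\ell\sqrt{HKT}+T\eta^2+K\sum_{j\ge0:\,2^{-j}\ge\eta}\mathcal E(2^{-j})+HK(n_{\rm p}+K\ell^2)\Big\}. \tag{4.1}$$

The first term pays for learning markups and the second for learning the dynamics. The next two are the approximation and estimation costs of the mean class. The last is a startup cost.

*Remark 2 (Comparison for general mean classes).* Suppose $\mathcal M$ consists of $\mathcal P$-valued functions. Suppose also that, from $n$ bounded-response observations, a routine estimates every member uniformly on $\mathcal X$ to error $r\le\min\{\eta_0,1/2\}$, with failure probability at most $1/(KT)\le1/2$. For fixed $K$ and $H$, Theorem 1 then gives $O(T^\alpha+n\log T+Tr^2)$; see Appendix D.1. This recovers the calibration bound of ZLZ (their Corollary 1) without coverage.

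### 4.2 The pricing certificate and the proof argument

In a successfully initialized state, let $p_s^b(x)$ maximize $(p+b)D_s(p\mid x)$ over $p\in m_*(x,s)+G_s(\Lambda_s)$. Define

$$\Phi_s(b)=\mathbb E_{\nu_s}\big[(p_s^b(X)+b)D_s(p_s^b(X)\mid X)\big],\qquad \chi_t^2=\mathbb E_t\big(p_t-p_{S_t}^{b_t}(X_t)\big)^2 .$$

**Proposition 2 (Pricing certificate).** Let $I$ be a node at depth $j$ in a successfully initialized state $s$. Condition on the history at its first call. With probability at least $1-6e^{-\ell}$, both of the following hold.

1. For every $k$, the sum of $\chi_t^2$ over the first $k$ calls is at most $C(k+n_j)\epsilon_j^2$.
2. If $I$ is bisected, then $|\widehat\Phi_I(b)-\Phi_s(b)|\le C_1\epsilon_j(\epsilon_j+|b-b_s^*|)$ for all $b\in I$.

Part 2 makes the certificates optimistic at the true shadow, which keeps $v_t$ optimistic. Regret is then bounded by the accumulated overestimation.

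A node far from $b_s^*$, relative to its width, overestimates by only a small fraction of the Bellman gap that it causes. That fraction can be absorbed into the regret itself. Only a bounded number of nodes at each depth are near $b_s^*$, and their costs can be summed directly. No step needs a lower bound on how often a state is visited. Appendix B gives the full argument.

### 4.3 Affine mean valuations

Let $\mathcal X=[0,1]^d$, and let $\mathcal M$ consist of affine functions with coefficients bounded by $L_m$. Divide $\mathcal X$ into a fixed number of small cubes, and run SCOUT on the pairs (state, cube). A sample mean then serves as the pilot. Rare cubes cause no difficulty, because Theorem 1 does not require coverage.

**Corollary 1 (Affine means).** Under Assumptions 1 and 2, for arbitrary covariate distributions,

$$\operatorname{Reg}_T\le C\big\{K^{1-\alpha}T^\alpha+\ell\sqrt{HKT}+HK^2\ell^2\big\},$$

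where $C$ also depends on $d$ and $L_m$.

For fixed $K$, the bound is $O(T^\alpha)$ even if $H$ grows like $T^{2\alpha-1}/\ell^2$. A seller who does not know the span may therefore use this value of $H$, which is valid for all large $T$.

**Theorem 2 (Lower bound).** Fix $\beta\ge2$, $d\ge1$ and $\mathcal P=[0,1]$. There are choices of the structural quantities and of $L_m$, and constants $c,C_0>0$, with the following property. If $K\ge4$, $H\ge1$ and $T\ge C_0HK$, then every policy has

$$\operatorname{Reg}_T\ge c\big\{K^{1-\alpha}T^\alpha+\sqrt{HKT}\big\}$$

on some model with affine means that satisfies Assumptions 1 and 2. The first term is also a lower bound when $K\le3$.

The first term adds up $K$ copies of the static lower bound of Fan et al. (2026). The second comes from the dynamics alone, and holds even when all valuation distributions are known.

## 5 Nonlinear and sparse valuation models

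### 5.1 Nonlinear mean valuations

The division into cubes also applies to smooth means.

**Corollary 2 (Hölder means).** Let $\mathcal M$ be the $\gamma$-Hölder ball of radius $L_m$ on $[0,1]^d$. Under Assumptions 1 and 2, for arbitrary covariate distributions,

$$\operatorname{Reg}_T\le C\big\{K^{1-\alpha}T^\alpha+K(T/K)^{d/(2\gamma+d)}+\ell\sqrt{HKT}+HK^2\ell^2\big\},$$

where $C$ also depends on $d,\gamma$ and $L_m$.

**Proposition 3 (Lower bound for Hölder means).** For the class of Corollary 2, Theorem 2 holds with $K^{1-\alpha}T^\alpha$ replaced by $K^{1-\alpha}T^\alpha+K(T/K)^{d/(2\gamma+d)}$.

For example, with $\gamma=d=2$ and fixed $K$ and $H$, the regret falls from $\widetilde O(T^{3/5})$ to $O(T^\alpha)$ for every $\beta\ge2$.

### 5.2 Sparse linear mean valuations

Let $\mathcal X=[-1,1]^d$ and $m_*(x,s)=p_L+x^\top\vartheta_s$, where the support $A_s$ of $\vartheta_s$ has between $1$ and $s_0$ elements. We keep the compatibility condition of ZLZ. For a known $\kappa_{\rm c}\in(0,1]$,

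$$\mathbb E_{\nu_s}(X^\top u)^2\ge\kappa_{\rm c}^2\|u_{A_s}\|_1^2/|A_s|\quad\text{whenever }\|u_{A_s^c}\|_1\le3\|u_{A_s}\|_1. \tag{5.1}$$

**Corollary 3 (Sparse means).** Under Assumptions 1 and 2 and (5.1),

$$\operatorname{Reg}_T\le CK^{1-\alpha}T^\alpha+\widetilde O\big(\sqrt{HKT}+HK^2+HKs_0^2\kappa_{\rm c}^{-4}\big).$$

The hidden factors are polylogarithmic in $K$, $T$, $d$ and $1/\kappa_{\rm c}$.

## 6 Conclusion

Purchase-driven systems can be priced at the static minimax rate without resets or mixing. For $T\gtrsim HK^3$, their persistence adds a term of order $\sqrt{HKT}$, up to logarithms, and this term is unavoidable.

Two limitations remain. First, our lower bound $K^{1-\alpha}T^\alpha$ uses different noise distributions in different states. Unlike SHAPE, SCOUT does not pool price learning across states, and we leave open whether pooling can remove the factor $K^{1-\alpha}$ under common noise without coverage. Second, the pricing module enumerates covers of function classes, so we make no claim of computational efficiency.

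# Appendices

## A Geometry and initialization

### A.1 Proof of Lemma 1

Put $W(z)=f_z(\psi(z))=\psi(z)a(z)$. Choose a structural $r_Q>0$ with $\mathcal Q+[-r_Q,r_Q]\subset\mathcal Q^+$.

The function $f_z$ is nondecreasing on $q\le0$, so (2.1) forces $\psi(z)\ge0$. Then $f_z(\psi(z)+r_Q)\ge0$, and (2.1) gives $W(z)\ge\mu_rr_Q^2/2$. Since $a\le1$ and $\psi\le C$, both are at least $c$.

By (2.1), $f_z$ is differentiable at $\psi(z)$ with derivative zero. Hence $g$ is differentiable at $w(z)$, and

$$g'(w(z))=-g(w(z))/\psi(z)\in[-C,-c]. \tag{A.1}$$

This identity recovers $\psi(z)$, and therefore $z$, from $w(z)$. So $w$ is injective. Its image is an interval, and the mean value theorem gives

$$a(z)-a(z')=-\mu\,\{w(z)-w(z')\}\quad\text{for some }\mu\in[c,C].$$

For $|z-z'|\le r_Q$, apply (2.1) at $q=z+w(z')\in\mathcal Q^+$:

$$\frac{\mu_r}2|w(z)-w(z')|^2\le W(z)-W(z')-(z-z')a(z')\le\frac{L_r}2|w(z)-w(z')|^2. \tag{A.2}$$

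Add the same inequality with $z$ and $z'$ exchanged. This places $(z-z')(a(z)-a(z'))$ between $\mu_r$ and $L_r$ times $|w(z)-w(z')|^2$. Dividing by the nonzero difference of the $w$ values proves part 1 for nearby points. Subdividing $[z',z]$ proves it in general.

Inequality (A.2) now gives $W'=a=W/\psi$, so

$$a(z)=\frac{W(z_L)}{\psi(z)}\exp\int_{z_L}^z\frac{du}{\psi(u)}.$$

Hölder classes of order at least one are stable under products, composition and inversion of bi-Lipschitz maps. This proves part 2.

The formula for $D'$ is (A.1) in physical units. Since $D'<0$ on $\mathcal P^+(x)$, we have $0<D<1$ there. Valuations lie in $\mathcal P$, so $\mathcal P^+(x)\subset\mathcal P$. ∎

### A.2 Proof of Proposition 1

Successive visits to one state bring independent, identically distributed pairs $(X,\xi)$. Extend this sequence beyond the horizon if necessary. The grid has structural size, which gives the visit count.

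Suppose the pilot succeeds. Under a uniform price,

$$\mathbb E[2(p_U-p_L)(p_t-p_L)Y_t\mid X_t]=(m_*(X_t)-p_L)^2+\sigma^2.$$

Hoeffding's inequality gives $|\tilde\sigma-\sigma|\le C\eta_0$, except with probability $2e^{-\ell}$.

The quote for $(z,q)$ is then accepted with probability $g(q'-z)$, for some $q'$ depending on $X_t$ with $|q'-q|\le C\eta_0$. For small $\eta_0$ we have $q'\in\mathcal Q^+$. Let $\widehat f_z(q)$ be $q$ times the purchase frequency. By (2.1) and Hoeffding's inequality, except with probability $Ce^{-\ell}$, every tested pair satisfies

$$\frac{\mu_r}2|q-\psi(z)|^2-C\eta_0\le W(z)-\widehat f_z(q)\le\frac{L_r}2|q-\psi(z)|^2+C\eta_0 .$$

Compare the empirical maximizer with the grid point nearest to $\psi(z)$. This gives $|\tilde\psi-\psi|\le C\sqrt{\eta_0}$ and $|\tilde\psi\tilde a-\psi a|\le C\eta_0$. Since $\psi\ge c$, also $|\tilde a-a|\le C\sqrt{\eta_0}$.

Every endpoint of $\Lambda$ and $\mathcal W(x)$ is thus within $C\sqrt{\eta_0}$ of its target. Part 1 of Lemma 1 gives (3.2) for small $\eta_0$. ∎

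### A.3 Perturbing the shadow

**Lemma 2.** In a successfully initialized state, $p^{b^*}=p^*$, and $p^b$ is $C$-Lipschitz in $b$. For $b\in\mathcal B$ and $p\in\mathcal P^+(x)$,

$$\big|(p+b)D(p)-(p^b+b)D(p^b)\big|\le C|p-p^b|\big(|p-p^b|+|b-b^*|\big), \tag{A.3}$$

$$|b-b^*|^2\le C\big\{\Delta(x,s,p)+|p-p^b|^2\big\}. \tag{A.4}$$

*Proof.* By (3.1), the adjusted revenue is strongly concave in $\lambda$, and

$$p^b=m_*+\sigma w\Big(\Pi_{a^{-1}(\Lambda)}\big\{z^*+(b-b^*)/\sigma\big\}\Big).$$

This proves the first two claims. Since $z^*\in\mathcal Z$ and $a^{-1}(\Lambda)\supset\mathcal Z_1$, and $\mathcal B$ is bounded, it also gives

$$|p^b-p^*|\ge c\min\{r_Z,|b-b^*|/\sigma\}\ge c|b-b^*|.$$

Strong concavity and Lemma 1 give $\Delta(x,s,p)\ge c|p-p^*|^2$. The triangle inequality now yields (A.4).

The derivative $D(p)+(p+b)D'(p)$ is Lipschitz in $(p,b)$ and vanishes at $(p^*,b^*)$. Between $p$ and $p^b$, its magnitude is therefore at most $C(|p-p^b|+|b-b^*|)$. This proves (A.3). ∎

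## B Proofs for the regret analysis

We prove Theorem 1 using Proposition 2, which is proved in Appendix C. The theorem is immediate for $T<HK$, so assume $T\ge HK$.

### B.1 Good periods

The states that follow successive occurrences of $(s,y)$ are independent draws from $P=P_y(\cdot\mid s)$. Let $\widehat P$ be the empirical law of the first $n$ draws.

The empirical Bernstein inequality (Audibert et al., 2009, Theorem 1) states that, with probability at least $1-3e^{-\ell}$,

$$|(\widehat P-P)h^*|\le\sqrt{2\ell\operatorname{Var}_{\widehat P}(h^*)/n}+3H\ell/n.$$

Since $\kappa\le1/(2H)$, this implies

$$|(\widehat P-P)h^*|\le\kappa\operatorname{Var}_{\widehat P}(h^*)+\frac{2\ell}{\kappa n}. \tag{B.1}$$

For each $s'$, Bernstein's inequality gives, with probability at least $1-2e^{-\ell}$,

$$|\widehat P(s')-P(s')|\le\sqrt{2\ell P(s')/n}+\ell/n. \tag{B.2}$$

Both inequalities hold trivially for an unobserved pair under our convention $n=1$.

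Call period $t$ *good* if the following hold.

- Every initialization completed before $t$ has succeeded.
- Inequalities (B.1) and (B.2) hold for all pairs and all sample sizes reached before $t$.
- Part 1 of Proposition 2 holds for all calls through period $t$, and part 2 holds for all nodes bisected before $t$.

Let $\mathsf T\le T$ be the length of the initial run of good periods. Since $I_t$, $b_t$ and $\chi_t$ are $\mathscr G_t$-measurable, $\{t\le\mathsf T\}\in\mathscr G_t$. Index the nodes by the period of their first call. A union bound gives

$$\mathbb P(\mathsf T<T)\le C/T+CK^2Te^{-\ell}\le C/T.$$

Periods after $\mathsf T$ therefore contribute at most $C$ to $\mathbb E\sum_t\Delta_t$. By (2.4), it suffices to bound $\mathcal R=\mathbb E\sum_{t\le\mathsf T}\Delta_t$.

### B.2 Optimism

**Lemma 3.** Let $v^\circ=h^*-\max h^*+\tau\rho^*$. Then $v_t\ge v^\circ$ for all $t\le\mathsf T+1$.

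*Proof.* The claim holds at $t=1$ because $\rho^*\le p_U$. Suppose it holds in a good active period with $S_t=s$.

The partial derivatives of $U_{t,y}$ are $\widehat P(s')\{1+2\kappa(v(s')-\widehat Pv)\}$. They are nonnegative on the convex set $\{\operatorname{span}(v)\le H\}$, which contains $v_t$ and $v^\circ$. Together with (B.1), this gives

$$U_{t,y}(v_t)\ge U_{t,y}(v^\circ)\ge(P_yv^\circ)(s).$$

By Proposition 2, a leaf $I$ containing $b_s^*$ has $\overline\Phi_I(b_s^*)\ge\Phi_s(b_s^*)$; for the root this is immediate. Use this leaf and $b=b_s^*$ in (3.4). Since $(P_1-P_0)v^\circ=b^*$, equation (2.2) and Lemma 2 give

$$Q_t\ge\Phi_s(b_s^*)+(P_0v^\circ)(s)=\rho^*+v^\circ(s)\ge(1+1/\tau)v^\circ(s).$$

Thus $v'\ge v^\circ$. Clipping preserves this, because $\min v'+H\ge\min v^\circ+H\ge\max v^\circ$. ∎

### B.3 Overestimation of pricing payoffs

For an active period, put $\Xi_t=\overline\Phi_{I_t}(b_t)-\mathbb E_t[(p_t+b_t)Y_t]$. Let $\sum'$ denote summation over active periods $t\le\mathsf T$. Define

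$$\mathcal C=T\epsilon_J^2+K\sum_{j=0}^Jn_j\epsilon_j^2 .$$

**Lemma 4.** On every path, $\sum'\Xi_t^+\le\frac18\sum'\Delta_t+C\mathcal C$.

*Proof.* Let $\epsilon(t)$ be the accuracy of $I_t$, and put $r_t=|b_t-b^*_{S_t}|$.

The certificate of $I_t$ comes from its parent. Proposition 2 therefore gives $\overline\Phi_{I_t}(b_t)-\Phi_{S_t}(b_t)\le C\epsilon(t)(\epsilon(t)+r_t)$. This also holds at the root, where $\epsilon(t)=1$. Combining it with Lemma 2,

$$\Xi_t\le C(\epsilon(t)+\chi_t)(\epsilon(t)+\chi_t+r_t),\qquad r_t^2\le C(\Delta_t+\chi_t^2). \tag{B.3}$$

Write $\mathcal D=\sum'\Delta_t$ and $\mathcal S=\sum'(\epsilon(t)^2+\chi_t^2)$. Sum part 1 of Proposition 2 over the nodes that have been used. A nonroot node contributes the fixed cost $Cn_j\epsilon_j^2\le8Cn_{j-1}\epsilon_{j-1}^2$. Charge this cost to the $n_{j-1}$ completed calls of its parent. Each parent is charged at most twice, so

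$$\mathcal S\le C\sum{}'\epsilon(t)^2+C\mathcal C.$$

Fix $A\ge1$ and split the periods into three groups.

- Periods at depth $J$ contribute at most $T\epsilon_J^2$ to $\sum'\epsilon(t)^2$.
- Periods with $r_t>A\epsilon(t)$ contribute at most $A^{-2}\sum'r_t^2\le CA^{-2}(\mathcal D+\mathcal S)$.
- In the remaining periods, the leaf has depth $j<J$ and meets $[b_s^*-A\epsilon_j,b_s^*+A\epsilon_j]$. There are at most $CA$ such nodes for each state and depth, and each is called at most $n_j$ times.

Hence $\mathcal S\le CA\mathcal C+CA^{-2}(\mathcal D+\mathcal S)$, with $C$ independent of $A$. For large $A$ this gives $\mathcal S\le CA\mathcal C+CA^{-2}\mathcal D$. By (B.3) and Young's inequality,

$$\sum{}'\Xi_t^+\le CA\mathcal S+CA^{-1}\mathcal D\le CA^2\mathcal C+CA^{-1}\mathcal D.$$

Choose a structural $A$ for which the last coefficient is at most $1/8$. ∎

### B.4 Overestimation of continuation values

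Put $e_t=v_t-h^*-\min(v_t-h^*)$, which takes values in $[0,2H]$. Write $\mathbb V_t(f)=\operatorname{Var}(f(S_{t+1})\mid\mathscr G_t)$, and define

$$\Upsilon_t=\mathbb E_t\big[U_{t,Y_t}(v_t)-v_t(S_{t+1})\big].$$

**Lemma 5.** In every good active period,

$$\Upsilon_t\le6\kappa\mathbb V_t(h^*)+\frac{\mathbb V_t(e_t)}{32H}+C\ell(\kappa^{-1}+HK)\,\mathbb E_t\frac1{N_{t,Y_t}}.$$

*Proof.* Fix $y$, and write $P,\widehat P,n$ for the true row, its estimate and its count. Inequality (B.2) gives $\widehat P\le2P+2\ell/n$ coordinatewise. For every vector $f$, therefore,

$$\operatorname{Var}_{\widehat P}(f)\le\widehat P(f-Pf)^2\le2\operatorname{Var}_P(f)+2K\ell\operatorname{span}(f)^2/n .$$

By (B.2) and the Cauchy–Schwarz inequality,

$$(\widehat P-P)e_t=(\widehat P-P)(e_t-Pe_t)\le\sqrt{\frac{2K\ell\operatorname{Var}_P(e_t)}n}+\frac{2HK\ell}n\le\frac{\operatorname{Var}_P(e_t)}{64H}+\frac{CHK\ell}n.$$

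Up to a constant, $v_t=h^*+e_t$. Thus (B.1) gives

$$U_{t,y}(v_t)-Pv_t\le(\widehat P-P)e_t+3\kappa\operatorname{Var}_{\widehat P}(h^*)+2\kappa\operatorname{Var}_{\widehat P}(e_t)+\frac{4\ell}{\kappa n}.$$

Substitute the two preceding bounds and use $4\kappa\le1/(64H)$. Then average over $Y_t$. By the law of total variance, the averaged row variances are at most $\mathbb V_t$. ∎

### B.5 Proof of Theorem 1

In a good active period, let $u$ be the minimum in (3.4) at $b=b_t$. Then $u+b_tY_t\le U_{t,Y_t}(v_t)$ for either outcome, so

$$Q_t\le\mathbb E_t[p_tY_t+v_t(S_{t+1})]+\Xi_t+\Upsilon_t .$$

Put $d_t=\|v_t-v_{t+1}\|_\infty$. The update rule and Lemma 3 give

$$Q_t\ge(1+1/\tau)v_{t+1}(S_t)\ge v_t(S_t)-d_t+\rho^*-H/\tau .$$

Combine these bounds and subtract (2.3):

$$\Delta_t+e_t(S_t)-\mathbb E_te_t(S_{t+1})\le\omega_t:=H/\tau+d_t+\Xi_t^++\Upsilon_t^+. \tag{B.4}$$

In initialization periods, $d_t=0$ and the inequality holds with $\omega_t:=CH$. Let $\Omega=\mathbb E\sum_{t\le\mathsf T}\omega_t$, which is finite.

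The vectors $v_t$ decrease, so $\|e_{t+1}-e_t\|_\infty\le d_t\le\omega_t$. Since $\{t\le\mathsf T\}\in\mathscr G_t$, telescoping (B.4) gives

$$\mathcal R\le2H+2\Omega. \tag{B.5}$$

Inequality (B.4) also gives $e_t(S_t)^2-\{\mathbb E_te_t(S_{t+1})\}^2\le4H\omega_t$. Therefore

$$\mathbb V_t(e_t)\le\mathbb E_t[e_t(S_{t+1})^2]-e_t(S_t)^2+4H\omega_t .$$

Telescope this bound, using $\|e_{t+1}^2-e_t^2\|_\infty\le4Hd_t$. The same argument applies to $h^*-\min h^*$, whose expected one-step decrease is at most $C$ by (2.3). We obtain

$$\mathbb E\sum_{t\le\mathsf T}\mathbb V_t(e_t)\le4H^2+8H\Omega,\qquad \mathbb E\sum_{t\le\mathsf T}\mathbb V_t(h^*)\le H^2+CHT\le CHT. \tag{B.6}$$

Three further sums are bounded on every path. Lemma 3 gives $\sum_{t\le\mathsf T}d_t\le K(\tau p_U+H)$. The counts satisfy $\sum_t1/N_{t,Y_t}\le CK\ell$. There are at most $K(n_{\rm p}+C\ell)$ initialization periods. Combining these with (B.6) and Lemmas 4 and 5,

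$$\Omega\le\frac{\mathcal R}8+\frac\Omega4+C\Big\{\mathcal C+\frac{HT}\tau+K\tau+\kappa HT+\frac{K\ell^2}\kappa+HK(n_{\rm p}+K\ell^2)\Big\}.$$

By (B.5), the first two terms total at most $H/4+\Omega/2$. Rearranging and inserting $\tau$ and $\kappa$ gives

$$\mathcal R\le C\big\{\mathcal C+\ell\sqrt{HKT}+HK(n_{\rm p}+K\ell^2)\big\}.$$

It remains to bound $\mathcal C$. Maximality of $J$ gives $T\epsilon_J^2\le4T\eta^2+4K^{1-\alpha}T^\alpha$. Also $\epsilon_J\ge(K/T)^{(\beta-1)/(4\beta-3)}$, so (3.3) yields

$$\sum_{j\le J}n_j\epsilon_j^2\le C\epsilon_J^{-\frac{2\beta-1}{\beta-1}}+C\ell\epsilon_J^{-2}+\sum_{j\le J}M_j\le C(T/K)^\alpha+C\ell\sqrt{T/K}+2\sum_{j\le J}\mathcal E(\epsilon_j).$$

This proves (4.1). ∎

## C Proof of the pricing certificate

We prove Proposition 2. Write $\epsilon=\epsilon_j$. Sums run over the first $k$ calls to the node, and $O(\cdot)$ hides structural constants. Every price before clipping lies in $\mathcal P^+(X_t)$, so the clipping in Algorithm 1 is inactive.

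**A weight inequality.** Fix one of $N$ experts, and let $1+A_t$ be its multiplier. Its weight starts at $1/N$ and never exceeds one, so $\sum\log(1+A_t)\le\log N$.

For $|A|\le1/2$ we have $(1+A)^{-1}\le1-A+2A^2$. Hence

$$\prod(1+A_t)^{-1}\exp\big(\mathbb E_t[A_t-2A_t^2]\big)$$

is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$, for all $k$,

$$\sum\mathbb E_t[A_t-2A_t^2]\le\log N+\ell. \tag{C.1}$$

**Price error.** Let $u_t=m_*(X_t)+G(\lambda_t)-\bar p_t(\lambda_t)$. Choose the price expert whose two components are $\epsilon$-close to $m_*$ and $G$. The target price lies in $\mathcal W(X_t)$, so this expert exceeds the average by $u_t+O(\epsilon)$.

By Lemma 1,

$$\mathbb E_t[Y_t-\lambda_t\mid X_t]=\mu_tu_t+O(\epsilon)\quad\text{with }\mu_t\in[c,C].$$

Thus $\mathbb E_tA_t\ge\theta(c\,\mathbb E_tu_t^2-C\epsilon^2)$, while $A_t^2\le C\theta^2(u_t^2+\epsilon^2)$. For small $\theta$, inequality (C.1) gives

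$$\sum\mathbb E_tu_t^2\le C\big\{k\epsilon^2+\mathcal E(\epsilon)+\epsilon^{-1/(\beta-1)}+\ell\big\}\le C(k+n_j)\epsilon^2. \tag{C.2}$$

**Markup error.** Let $u_t'=\phi(\lambda_t)-\bar\phi_t(\lambda_t)$, and choose a markup expert that is $\epsilon$-close to $\phi$. Given $X_t$, the mean of $\zeta_tY_t/(\delta_0\epsilon)$ is a central difference quotient of $D$ at $\bar p_t(\lambda_t)$. By Lemma 1, it equals $-\lambda_t/\phi(\lambda_t)+O(|u_t|+\epsilon)$.

The factor in large parentheses in step 5 therefore has magnitude at most $C/\epsilon$ and conditional mean

$$\frac{\lambda_t}{\phi(\lambda_t)}u_t'+O(|u_t|+\epsilon).$$

It follows that

$$\mathbb E_tA_t\ge\theta\epsilon^2\,\mathbb E_t\big[cu_t'^2-C(u_t^2+\epsilon^2)\big],\qquad A_t^2\le C\theta^2\epsilon^2(u_t'^2+\epsilon^2).$$

For small $\theta$, inequalities (C.1) and (C.2) give

$$\sum\mathbb E_tu_t'^2\le C\Big\{k\epsilon^2+\sum\mathbb E_tu_t^2+\epsilon^{-2}(\epsilon^{-1/(\beta-1)}+\ell)\Big\}\le C(k+n_j)\epsilon^2. \tag{C.3}$$

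**Part 1.** Let $F$ be the marginal revenue (3.1) at $(X_t,b_t)$. Let $\lambda^\circ$ maximize the adjusted revenue over $\Lambda$, so that $F(\lambda^\circ)(\lambda^\circ-\lambda_t)\ge0$.

The estimated marginal revenue at $\lambda_t$ is $F(\lambda_t)-u_t+u_t'$. By continuity and step 2, its product with $\lambda^\circ-\lambda_t$ is nonpositive. Since $F$ decreases at rate at least $c$,

$$c|\lambda^\circ-\lambda_t|^2\le\{F(\lambda_t)-F(\lambda^\circ)\}(\lambda^\circ-\lambda_t)\le(u_t-u_t')(\lambda^\circ-\lambda_t).$$

Hence $|p_t-p^{b_t}(X_t)|\le C(|u_t|+|u_t'|+\epsilon)$. Part 1 follows from (C.2) and (C.3).

**Part 2.** Apply the Azuma–Hoeffding inequality to $p_tY_t$ and to $Y_t$, stopped at the $n_j$th call. Except with probability $4e^{-\ell}$, if that call occurs, then for all $b\in\mathcal B$,

$$\Big|\widehat\Phi_I(b)-\frac1{n_j}\sum\mathbb E_t[(p_t+b)Y_t]\Big|\le C\sqrt{\ell/n_j}\le C\epsilon^2 .$$

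For $b\in I$ we have $|b-b_t|\le C\epsilon$. Lemma 2 then gives

$$\big|\mathbb E_t[(p_t+b)Y_t]-\Phi_s(b)\big|\le C(\chi_t+\epsilon)(\chi_t+\epsilon+|b-b_s^*|).$$

Average over the calls, and use part 1 with the Cauchy–Schwarz inequality. This proves part 2. ∎

The argument allows any predictable shadows in $I$, so its constants do not depend on the certificates. The tuning constants can thus be fixed in the order $\eta_0,\delta_0,\theta,C_1$.

## D Valuation-model guarantees and lower bounds

### D.1 Upper bounds

*Proof of Corollaries 1 and 2.* Divide $[0,1]^d$ into a fixed number of cubes, on each of which every member of $\mathcal M$ varies by at most $\eta_0/2$. The pairs $(s,E)$ of a state and a cube form a model as in Section 2.1. Its covariate laws are $\nu_s(\cdot\mid E)$, and its transition probabilities are $P_y(s'\mid s)\nu_{s'}(E')$. A null pair is never entered, and we make it a copy of a non-null pair with the same $s$. Define

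$$h^*(s,E)=-\rho^*+(P_0h^*)(s)+\mathbb E_{\nu_s}\Big[\max_p(p+b_s^*)D_s(p\mid X)\ \Big|\ X\in E\Big].$$

Averaging over $E$ returns $h^*(s)$. The shadows and the gap function are therefore unchanged, and (2.2) holds for the pairs with span at most $H+C$.

Under uniform prices, $p_L+(p_U-p_L)Y_t$ has conditional mean $m_*(X_t,s)$. By Hoeffding's inequality, its average over $C\ell$ visits to a pair is a pilot.

Apply Theorem 1 to the pairs, and then (2.4) to the original model. For affine means, $\mathcal E(\epsilon)\le C\log(2/\epsilon)$, and we take $\eta=T^{-1/2}$. For Hölder means, $\mathcal E(\epsilon)\le C\epsilon^{-d/\gamma}$, and we take $\eta=\min\{1,(K/T)^{\gamma/(2\gamma+d)}\}$. ∎

*Proof of Corollary 3.* We use the Lasso lemma in Appendix E.3 of ZLZ. It states that, under (5.1) and with $n\ge Cs_0^2\kappa_{\rm c}^{-4}\log(4d^2/\delta)$ observations, the clipped Lasso has uniform error at most $Cs_0\kappa_{\rm c}^{-2}\sqrt{\log(4d/\delta)/n}$ with probability at least $1-\delta$. So we may take $n_{\rm p}\le Cs_0^2\kappa_{\rm c}^{-4}\log(2dKT)$.

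Applying (5.1) to $\vartheta_s$ gives $\|\vartheta_s\|_1\le C\sqrt{s_0}/\kappa_{\rm c}$. Covering the sparse vectors that obey this bound gives $\mathcal E(\epsilon)\le Cs_0\log\{2d/(\kappa_{\rm c}\epsilon)\}$. Take $\eta=T^{-1/2}$ in Theorem 1. ∎

*Proof of Remark 2.* Take $N$ members of $\mathcal M$ at pairwise distance greater than $2r$. Give the routine responses in $\{p_L,p_U\}$ with the required means. For fixed covariates and internal randomness, it has at most $2^n$ possible outputs. Each output is $r$-close to at most one of the $N$ members. Summing the success probabilities gives $N/2\le2^n$.

A maximal such family is a $2r$-cover, so we may take $\mathcal E(\epsilon)\le(n+1)\log2$ for $\epsilon\ge2r$. Apply Theorem 1 with $n_{\rm p}=n$ and $\eta=\max\{2r,T^{-1/2}\}$. ∎

### D.2 Proof of Theorem 2

It suffices to prove each term separately. We use the intervals

$$\mathcal Z=[1.65,1.9],\quad \mathcal Z^+=[1.6,2],\quad \mathcal Q=[1.5,2],\quad \mathcal Q^+=[1.4,2.1].$$

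The remaining structural bounds are chosen wide enough to include all the families below.

**The cost of the noise distributions.** We use the lower bound of Fan et al. (2026), in the form established in Theorem 2 of ZLZ and its proof. For each large $n$, there is a finite family of one-state models with mean $x_1$ on which every $n$-period policy has worst-case regret at least $cn^\alpha$. These models satisfy Assumptions 1 and 2 with the intervals above and with constants independent of $n$.

The risk vectors of randomized policies form a convex set. The minimax theorem therefore gives a prior on this family with Bayes regret at least $cn^\alpha$.

Take $n=\lfloor T/(2K)\rfloor$. Draw one model for each state independently from this prior, and let all transitions be uniform. Then $b^*=0$. We may take $h^*(s)$ to be the optimal expected one-period revenue in state $s$, so the span is at most one.

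The state sequence is independent of the models and of the policy. Each state is visited at least $n$ times with probability at least $1/2$. Given such a sequence, the decisions on the first $n$ visits to $s$ form a randomized one-state policy, because the other states can be simulated. Summing over states and using (2.4) gives Bayes regret at least $cKn^\alpha/2-1\ge c'K^{1-\alpha}T^\alpha$.

**Uniform valuations.** Let $B_0=31/32$, and let the valuation be uniform on $[u,u+B_0]$, where $u\in[0,1/32]$. Then $g(w)=1/2-w/\sqrt{12}$ on the relevant range, and Assumption 1 holds with $\psi(z)=(\sqrt3+z)/2$.

For a shadow with $|b|\le0.01$, the index $\sqrt3+\sqrt{12}(u+b)/B_0$ lies in $\mathcal Z$. The optimal price on $[0,1]$ and its adjusted revenue are

$$p^*=\frac{B_0+u-b}2,\qquad R(u+b)=\frac{(B_0+u+b)^2}{4B_0}.$$

The adjusted revenue is quadratic on $[u,u+B_0]$ and below $0.05$ outside it. Therefore

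$$\Delta\ge c(p-p^*)^2\quad\text{for all }p\in[0,1]. \tag{D.1}$$

**The cost of the dynamics.** Put $u_0=1/64$ and $r_1=1/200$. Since $R'\ge1/2$ on $[0,1/32]$, there are $u_\pm$ in that interval with $R(u_\pm)=R(u_0)\pm r_1$. For a small constant $c_1$, set

$$k=\lfloor(K-1)/3\rfloor,\qquad \epsilon=c_1\sqrt{HK/T},\qquad L=\max\{H,1/\epsilon\},\qquad \pi=1/(\epsilon L).$$

Draw independent uniform signs $\upsilon_1,\dots,\upsilon_k$. A *fresh sign* for branch $i$ is a random sign with mean $\upsilon_i\epsilon$. The system starts at a hub and has the following states.

- The hub has $u=u_0$. With probability $\epsilon/8$ it moves to a uniformly chosen decision state $i\le k$. Otherwise it stays.
- Decision state $i$ has $u=u_0$. After a purchase, with probability $\pi$, it moves to $(i,\varsigma)$ with a fresh sign $\varsigma$. In all other cases it returns to the hub.
- State $(i,\varsigma)$ has $u=u_\varsigma$. It returns to the hub with probability $1/L$. Otherwise it redraws a fresh sign with probability $1/H$, and keeps its sign with the remaining probability.
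- Any unused state has $u=u_0$ and leads to the hub.

We first solve (2.2), with $h^*=0$ at the hub and $\rho^*=R(u_0)+\epsilon y$. Let $\bar h_i$ be the mean of $h^*(i,\cdot)$ under a fresh sign. The equation at $(i,\varsigma)$ is

$$h^*(i,\varsigma)=r_1\varsigma-\epsilon y+(1-1/L)\{(1-1/H)h^*(i,\varsigma)+\bar h_i/H\}.$$

Its solution has $\bar h_i=L\epsilon(r_1\upsilon_i-y)$ and $|h^*(i,\varsigma)-\bar h_i|\le2r_1H$. At the decision states,

$$b_i^*=\pi\bar h_i=r_1\upsilon_i-y,\qquad h^*(i)=R(u_0+b_i^*)-R(u_0)-\epsilon y.$$

All other shadows are zero, and unused states have $h^*=-\epsilon y$.

The equation at the hub is $y=(8k)^{-1}\sum_ih^*(i)$. For $|y|\le r_1/2$ we have $|h^*(i)|\le2r_1$, so the intermediate value theorem gives a solution in that range. Consequently $r_1/2\le\upsilon_ib_i^*\le0.01$. Since $L\epsilon\le H$, the span is at most $7r_1H\le H$. Assumption 2 holds.

By (D.1), a price at decision state $i$ has gap at least $c$ unless it lies on the side of $(B_0+u_0)/2$ determined by $\upsilon_i$.

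Extend the policy arbitrarily beyond $T$, and let $N=\lfloor\epsilon T/80\rfloor$. A cycle consists of a stay at the hub, a decision and a possible excursion. Its expected length is at most $8/\epsilon+1+\pi L\le10/\epsilon$. By Markov's inequality, the first $N$ decisions occur by time $T$ with probability at least $7/8$.

Only the fresh signs of branch $i$ carry information about $\upsilon_i$. Over $N$ cycles, their expected number is at most

$$\frac Nk\,\pi\Big(1+\frac LH\Big)\le\frac T{40kH}.$$

Flipping $\upsilon_i$ therefore changes the law of the history before any of these decisions by Kullback–Leibler divergence at most $C\epsilon^2T/(kH)$. For small $c_1$, this is at most $1/8$.

The branch chosen at a decision is independent of the preceding history and of $\upsilon$. By Pinsker's inequality, each decision is on the wrong side with probability at least $3/8$. With probability at least $1/4$, it is both wrong and within the horizon. By (2.4), the Bayes regret is at least $cN/4-H$. For large $C_0$, this is at least $c'\sqrt{HKT}$. ∎

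### D.3 Proof of Proposition 3

The preceding instances lie in a fixed Hölder ball, so only the new term needs proof. Use uniform transitions, uniform covariates and the uniform valuations above. For a small constant $c_2$, put

$$k=\big\lceil(T/K)^{1/(2\gamma+d)}\big\rceil,\qquad \epsilon=c_2k^{-\gamma},\qquad n=T/(Kk^d).$$

Then $n\epsilon^2\le c_2^2$.

Divide $[0,1]^d$ into $k^d$ cubes. On each pair of a state and a cube, set $u=u_0\pm\epsilon\varphi$, with independent uniform signs. Here $\varphi$ is a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside the cube and equals one on the central subcube of half the side length. The resulting means lie in a fixed $\gamma$-Hölder ball.

Fix one pair and all the other signs. Stop the history when the policy first chooses a price outside $[1/4,3/4]$ in that pair, before the response is revealed. Until then, purchase probabilities in the pair lie in $[1/5,4/5]$. The two stopped laws therefore have divergence at most $C\epsilon^2(n+1)\le1/8$, and total variation at most $1/4$.

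Let $L_\pm$ be the sum of $(p_t-p^*_\pm(X_t))^2$ over the periods of this pair in the stopped history, including the stopping price. Consider the event that the history is stopped, or that it contains at least $2^{-d-1}n$ visits to the central subcube in this state. For large $C_0$, this event has probability at least $3/4$ under either sign. On it, $L_++L_-\ge cn\epsilon^2$. Hence

$$\mathbb E_+L_++\mathbb E_-L_-\ge cn\epsilon^2/2.$$

Sum over the $Kk^d$ pairs, and apply (D.1) and (2.4). The Bayes regret is at least $cT\epsilon^2-1\ge c'K(T/K)^{d/(2\gamma+d)}$. ∎
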